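# A Short Proof of the Relative Instability of Model Comparison with Cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayle, Janson, and Mackey showed that comparing two soft-thresholding fits with nearby penalties violates the stability condition behind cross-validation confidence intervals. We give a short, self-contained proof of their theorem, with the same limit and rates and one hypothesis fewer. The proof averages over the noise of the test point and then over the noise of a single training point. It never computes how a fit changes when an observation is replaced. The same method proves their companion theorem for the Lasso.

## 1. Introduction

Confidence intervals built from cross-validation (CV) are asymptotically exact when the loss is stable relative to its own variance (Bayle et al., 2020). Bayle, Janson, and Mackey (2026), henceforth BJM, discovered that this condition can fail for a difference of losses, even in a Gaussian linear model of fixed dimension. Their main theorem (BJM, Thm. 3.1) concerns two soft-thresholding (ST) fits with nearby penalties. It says that the relative loss stability, which the CV theory needs to vanish, grows at least as fast as $\sqrt n$.

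The original proof tracks the fits before and after one training point is replaced. We show that this is unnecessary. The new fit does not depend on the noise of the discarded point, so it is enough to show that this one scalar can move the old fit across the threshold.

**Our contributions.** We prove the main theorem of BJM in full (Theorem 3.1), without their assumption that the penalty diverges. The whole proof consists of Section 2 and Appendices A–C, and it uses no result of BJM. As a separate application, we prove their Lasso instability theorem (Theorem 3.2). Section 4 compares the arguments and identifies two steps of the original proofs that ours repair.

**Related work.** Both theorems are due to BJM, and we know of no other proof of either. We keep their division into a variance limit and a stability bound. We also keep their key insight: a null coefficient lands next to the threshold with probability of order $n^{-1/2}$. We use that event in the manner of the classical pivotal-voter calculation for majority (see O'Donnell, 2014, Ch. 2).

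For the Lasso, we vary a null covariate with everything else held fixed, as in the conditional randomization test of Candès et al. (2018). The statistic we use is the distilled Lasso statistic of Liu et al. (2022). Its link to the Lasso support is known (see, e.g., Craig et al., 2026, App. A.2.1).

Kissel and Lei (2022) and Lei (2025) give positive results on the stability of loss differences. Following BJM, Xu et al. (2026) derive limit laws and confidence intervals for the CV error of close competitors, including Lasso fits with nearby penalties. Like us, they work at the scale of the penalty gap.

**Notation.** Limits are taken as $n\to\infty$. For nonnegative sequences, $a_n=\Omega(b_n)$ means $b_n=O(a_n)$, and $a_n=\Theta(b_n)$ means that both $O$ and $\Omega$ hold. We write $\|\cdot\|$ for the Euclidean norm, $\|\beta\|_0$ for the number of nonzero entries of $\beta$, $e_j$ for the $j$-th coordinate vector, and $\Phi$ for the standard normal distribution function. We set $\operatorname{sign}(0)=0$.

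## 2. Preliminaries

Fix $p\ge1$, $\beta^\star\in\mathbb R^p$, and $\tau>0$. The data $Z_i=(X_i,Y_i)$, $i\ge0$, are i.i.d. with

$$
Y_i=X_i^\top\beta^\star+\varepsilon_i,\qquad X_i\sim\mathcal N(0,\mathbf I),\qquad \varepsilon_i\sim\mathcal N(0,\tau^2)\ \text{ independent of }X_i. \tag{1}
$$

The test point is $Z_0$. The training set is $\mathbf Z=(Z_1,\dots,Z_n)$, with design matrix $\mathbf X$, response vector $\mathbf Y$, and noise vector $\varepsilon$. Replacing $Z_1$ by an independent copy gives $\mathbf Z'$. A prime on any statistic means that it is computed from $\mathbf Z'$.

Two estimators $\hat\beta^{(1)},\hat\beta^{(2)}$ trained on $\mathbf Z$ are compared through

$$
h_n(Z_0,\mathbf Z)=(Y_0-X_0^\top\hat\beta^{(1)})^2-(Y_0-X_0^\top\hat\beta^{(2)})^2 .
$$

**Definition 2.1** (Relative loss stability; Kumar et al., 2013, and BJM). Let $\bar h_n(Z_0,\mathbf Z)=h_n(Z_0,\mathbf Z)-\mathbb E[h_n(Z_0,\mathbf Z)\mid\mathbf Z]$, and set

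$$
\gamma(h_n)=\mathbb E\big[(\bar h_n(Z_0,\mathbf Z)-\bar h_n(Z_0,\mathbf Z'))^2\big],\qquad
\sigma^2(h_n)=\operatorname{Var}\big(\mathbb E[h_n(Z_0,\mathbf Z)\mid Z_0]\big).
$$

The relative loss stability is $r(h_n)=n\gamma(h_n)/\sigma^2(h_n)$, read as $+\infty$ if only the denominator vanishes.

Let $\hat\Sigma=\mathbf X^\top\mathbf X/n$. Almost surely, $\hat\Sigma$ is invertible for $n\ge p$ and tends to $\mathbf I$. The least squares estimator is

$$
\hat\beta_{\rm OLS}=\beta^\star+\tfrac1n\hat\Sigma^{-1}\mathbf X^\top\varepsilon .
$$

The quantity $n/(\hat\Sigma^{-1})_{jj}$ is the squared distance from column $j$ of $\mathbf X$ to the span of the other columns, so it has the $\chi^2_{n-p+1}$ law. Since $\mathbb E[1/\chi^2_m]=1/(m-2)$, we obtain the textbook formula

$$
\mathbb E\|\hat\beta_{\rm OLS}-\beta^\star\|^2=\frac{\tau^2}{n}\,\mathbb E\operatorname{tr}\hat\Sigma^{-1}=\frac{\tau^2p}{n-p-1}\qquad(n>p+1). \tag{2}
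$$

**Definition 2.2** (ST and the Lasso; Donoho and Johnstone, 1994, and Tibshirani, 1996). For $\lambda\ge0$, the estimator ST($\lambda$) has coordinates $\operatorname{sign}(\hat\beta_{{\rm OLS},j})(|\hat\beta_{{\rm OLS},j}|-\lambda/n)_+$. The estimator Lasso($\lambda$) minimizes $\frac12\|\mathbf Y-\mathbf Xb\|^2+\lambda\|b\|_1$ over $b\in\mathbb R^p$.

Our first step expresses $\sigma^2$ and $\gamma$ through the difference and the midpoint of the two fits.

**Lemma 2.3** (Averaging over the test point). *For $\delta>0$, let*

$$
G=\frac n\delta\big(\hat\beta^{(1)}-\hat\beta^{(2)}\big),\qquad U=\frac{\hat\beta^{(1)}+\hat\beta^{(2)}}2-\beta^\star .
$$

*If $G$ and $GU^\top$ are integrable, then*

$$
\frac{n^2}{4\delta^2}\,\sigma^2(h_n)=\operatorname{Var}\big(X_0^\top\mathbb E[GU^\top]X_0-\varepsilon_0X_0^\top\mathbb E[G]\big), \tag{3}
$$

$$
\frac{n^2}{4\delta^2}\,\gamma(h_n)\ge\tau^2\,\mathbb E\|G-G'\|^2. \tag{4}
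$$

**Proof.** Factoring the difference of squares gives

$$
\frac n{2\delta}\,h_n(Z_0,\mathbf Z)=(X_0^\top G)(X_0^\top U-\varepsilon_0).
$$

Since $(G,U)$ is independent of $Z_0$, this proves (3). It also shows that

$$
\frac n{2\delta}\big(\bar h_n(Z_0,\mathbf Z)-\bar h_n(Z_0,\mathbf Z')\big)=B-\varepsilon_0X_0^\top(G-G'),
$$

where $B$ is a function of $(X_0,\mathbf Z,\mathbf Z')$. Averaging the square over $\varepsilon_0$ gives $B^2+\tau^2(X_0^\top(G-G'))^2$. Drop $B^2$ and use $\mathbb E[X_0X_0^\top]=\mathbf I$ to get (4). ∎

## 3. Main Results

The penalties $\lambda_n\ge0$ and the gaps $\delta_n>0$ below are deterministic.

**Theorem 3.1** (Relative instability of ST comparisons; BJM, Thm. 3.1). *In model (1), suppose that $\|\beta^\star\|_0<p$, $\lambda_n=O(\sqrt n)$, and $\delta_n=\Theta(1)$. Let $h_n$ compare $\hat\beta^{(1)}=\mathrm{ST}(\lambda_n)$ with $\hat\beta^{(2)}=\mathrm{ST}(\lambda_n+\delta_n)$. Then*

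$$
\frac{n^2}{\delta_n^2}\,\sigma^2(h_n)\to4\tau^2\|\beta^\star\|_0,\qquad\gamma(h_n)=\Omega(n^{-5/2}),\qquad r(h_n)=\Omega(\sqrt n).
$$

The proof is in Appendix A. BJM also assume $\lambda_n\to\infty$, which we do not need. In particular, the theorem covers the comparison of least squares with ST(1). Taking $\delta_n>0$ loses nothing, because exchanging the two fits only changes the sign of $h_n$.

The method carries over to the Lasso, with one entry of the design playing the role of the training noise.

**Theorem 3.2** (Relative instability of Lasso comparisons; BJM, Thm. 3.3). *Under the same assumptions, let $h_n$ compare $\mathrm{Lasso}(\lambda_n)$ with $\mathrm{Lasso}(\lambda_n+\delta_n)$. Then*

$$
\sigma^2(h_n)=O(n^{-2}),\qquad\gamma(h_n)=\Omega(n^{-5/2}),\qquad r(h_n)=\Omega(\sqrt n).
$$

The proof is in Appendix D, which is not needed for Theorem 3.1.

## 4. Comparison with the Original Proofs

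The table lists what each of our steps replaces. Appendix letters in the middle column refer to BJM.

| Task | Original proof | This proof |
|---|---|---|
| Variance limit | Truncated normal moments and Taylor expansions (Apps. E, I) | $G$ is a bounded odd function of $\hat\beta_{\rm OLS}$ |
| Reducing $\gamma$ to a null coordinate | A four-index expansion, tail bounds for the other coordinates, and fourth moments of ST (Apps. F, J) | Average over $\varepsilon_0$ and drop a square |
| Crossing the threshold | The joint law of two least squares fits, a Sherman–Morrison limit, and asymptotic independence (Apps. F, J) | Average over $\varepsilon_1$, on which $G'$ does not depend |

The second step also repairs an estimate. Let $\Psi$ be the change in $\hat\beta^{(1)}\hat\beta^{(1)\top}-\hat\beta^{(2)}\hat\beta^{(2)\top}$ when $\mathbf Z'$ is replaced by $\mathbf Z$. BJM (App. F) discard the terms involving $\Psi$ using the bound $\mathbb E\Psi_{jk}^2=O(n^{-4})$. This bound fails when $\beta^\star_j=0\ne\beta^\star_k$. In that case $n\Psi_{jk}/\delta_n$ differs from $\beta^\star_k(G_j-G_j')$ by at most $2\|U\|+2\|U'\|$, which is $O(n^{-1/2})$ in $L^2$ by (2). Inequality (8) below then gives $\mathbb E\Psi_{jk}^2=\Omega(n^{-5/2})$. Lemma 2.3 needs no bound on $\Psi$.

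For the Lasso, BJM (App. K) transfer the ST bound $\sqrt{\gamma(h_n)}=\Omega(n^{-5/4})$ through an approximation with error $O(n^{-1})$. That error bound is too large to preserve the lower bound, so we argue directly from the Lasso optimality conditions.

## 5. Conclusions and Future Work

Two observations account for the instability found by BJM. The test noise turns any change in the rescaled difference of the fits into a change in the loss difference. And with probability of order at least $n^{-1/2}$, a single training variable changes that rescaled difference by a constant amount.

We have treated only the two comparison theorems. BJM's secondary results on the stability of individual fits are neither used nor reproved. It would be interesting to extend the argument to growing dimension and to penalties chosen from the data.

## A. Proof of Theorem 3.1: Relative instability of ST comparisons

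Write $\lambda=\lambda_n$, $\delta=\delta_n$, and $T=n\hat\beta_{\rm OLS}$. By the definition of ST, the vector $G$ of Lemma 2.3 has coordinates

$$
G_j=\operatorname{sign}(T_j)\,\min\Big\{\frac{(|T_j|-\lambda)_+}{\delta},\,1\Big\}. \tag{5}
$$

Thus $G_j$ is an odd function of $T_j$ bounded by $1$ in absolute value. It equals $1$ when $T_j\ge\lambda+\delta$ and is at most $0$ when $T_j\le\lambda$.

Under the assumptions of the theorem, Appendices B and C prove the following.

**Proposition A.1** (Limit of the variance). $\ n^2\sigma^2(h_n)/\delta^2\to4\tau^2\|\beta^\star\|_0$.

**Proposition A.2** (Lower bound on the loss stability). $\ \gamma(h_n)=\Omega(n^{-5/2})$.

The first gives $\sigma^2(h_n)=O(n^{-2})$, and the second then gives $r(h_n)=\Omega(\sqrt n)$. ∎

## B. Proof of Proposition A.1: Limit of the variance

Both fits lie within $(\lambda+\delta)/n=o(1)$ of $\hat\beta_{\rm OLS}$ in every coordinate, so $\mathbb E\|U\|\to0$ by (2). Since $G$ is bounded, $\mathbb E[GU^\top]\to0$.

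If $\beta^\star_j\ne0$, then (2) and (5) show that $G_j=\operatorname{sign}(\beta^\star_j)$ with probability tending to one. If $\beta^\star_j=0$, the symmetry $\varepsilon\mapsto-\varepsilon$ changes the sign of $T_j$ and hence of $G_j$, so $\mathbb E[G_j]=0$. Therefore $\mathbb E[G]\to\operatorname{sign}(\beta^\star)$.

The right side of (3) is a fixed quadratic form in $(\mathbb E[GU^\top],\mathbb E[G])$. It therefore converges to

$$
\operatorname{Var}\big(\varepsilon_0X_0^\top\operatorname{sign}(\beta^\star)\big)=\tau^2\|\beta^\star\|_0 .\qquad∎
$$

## C. Proof of Proposition A.2: Lower bound on the loss stability

Choose $j$ with $\beta^\star_j=0$, and let $w=\mathbf X\hat\Sigma^{-1}e_j$. Then $T_j=S+w_1\varepsilon_1$, where $S=\sum_{i=2}^nw_i\varepsilon_i$. Consider the pivotal event

$$
\mathcal A=\{w_1\ge1,\ \ \lambda\le S\le\lambda+\delta\}. \tag{6}
$$

**Step 1: $\mathbb P(\mathcal A)=\Omega(n^{-1/2})$.** Given $w$, we have $S\sim\mathcal N(0,nv)$ with $v=\tau^2(\|w\|^2-w_1^2)/n$. Almost surely, $w_1=X_1^\top\hat\Sigma^{-1}e_j\to X_{1j}$ and $\|w\|^2/n=(\hat\Sigma^{-1})_{jj}\to1$, so $v\to\tau^2$.

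Choose a constant $K$ with $\lambda+\delta\le K\sqrt n$. On $[\lambda,\lambda+\delta]$, the conditional density of $S$ is at least its value at $K\sqrt n$. By Fatou's lemma,

$$
\liminf_n\frac{\sqrt n}{\delta}\,\mathbb P(\mathcal A)\ \ge\ \liminf_n\,\mathbb E\bigg[\mathbf 1\{w_1\ge1\}\frac{e^{-K^2/(2v)}}{\sqrt{2\pi v}}\bigg]\ \ge\ \mathbb P(X_{1j}>1)\,\frac{e^{-K^2/(2\tau^2)}}{\sqrt{2\pi\tau^2}}\ >\ 0. \tag{7}
$$

**Step 2: on $\mathcal A$, the noise $\varepsilon_1$ decides $G_j$.** Condition on $(X_1,\mathbf Z')$. This fixes $w$, $S$, and $G_j'$, while $\varepsilon_1$ remains $\mathcal N(0,\tau^2)$. On $\mathcal A$, formula (5) gives

$$
\varepsilon_1\ge\delta\ \Longrightarrow\ G_j=1,\qquad\qquad\varepsilon_1\le-\delta\ \Longrightarrow\ G_j\le0 .
$$

Each of these two ranges of $\varepsilon_1$ has probability $\Phi(-\delta/\tau)$. Whatever the value of $G_j'$, at least one of them forces $|G_j-G_j'|\ge\frac12$. Since $\delta=\Theta(1)$,

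$$
\mathbb E\big[(G_j-G_j')^2\big]\ \ge\ \tfrac14\,\Phi(-\delta/\tau)\,\mathbb P(\mathcal A)=\Omega(n^{-1/2}). \tag{8}
$$

Substituting into (4) gives $\gamma(h_n)=\Omega(n^{-5/2})$. ∎

## D. Proof of Theorem 3.2: Relative instability of Lasso comparisons

Again write $\lambda=\lambda_n$ and $\delta=\delta_n$, and choose $j$ with $\beta^\star_j=0$. Let $\mu$ be the smallest eigenvalue of $\hat\Sigma$. Let $b_t$ denote Lasso($t$), and let $\tilde b_t$ minimize the same objective over vectors whose $j$-th coordinate is zero. Put

$$
Q_t=e_j^\top\mathbf X^\top(\mathbf Y-\mathbf X\tilde b_t).
$$

The optimality condition for $b_t$ is $\mathbf X^\top(\mathbf Y-\mathbf Xb_t)=ts_t$, where $s_t\in[-1,1]^p$ is a subgradient of $\|\cdot\|_1$ at $b_t$. Hence

$$
n\hat\Sigma(b_t-b_u)=us_u-ts_t. \tag{9}
$$

We need two standard deterministic facts, which we prove for completeness.

**Lemma D.1** (Lasso path and support).

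*(a) For $0\le t<u$, both $\|b_t-b_u\|$ and $\|\tilde b_t-\tilde b_u\|$ are at most $\sqrt p\,(u-t)/(n\mu)$.*

*(b) For $t\ge0$, we have $b_{t,j}>0$ if and only if $Q_t>t$.*

**Proof.** (a) Write the right side of (9) as $(u-t)s_u-t(s_t-s_u)$, and take the inner product with $d=b_t-b_u$. Monotonicity of subgradients gives $d^\top(s_t-s_u)\ge0$, so $n\mu\|d\|^2\le(u-t)\sqrt p\,\|d\|$. The same argument applies after deleting column $j$, which cannot decrease $\mu$. (If $p=1$, then $\tilde b_t=0$.)

(b) If $b_{t,j}=0$, then $b_t=\tilde b_t$, and optimality gives $|Q_t|\le t$. Otherwise, let $F$ be the strictly convex Lasso objective. Convexity, together with the optimality conditions for $\tilde b_t$ in the coordinates other than $j$, gives

$$
0>F(b_t)-F(\tilde b_t)\ge t|b_{t,j}|-Q_t\,b_{t,j}.
$$

So $Q_t>t$ if $b_{t,j}>0$, and $Q_t<-t$ if $b_{t,j}<0$. ∎

### D.1. Upper bound on $\sigma^2(h_n)$

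Since $b_0=\hat\beta_{\rm OLS}$, Lemma D.1(a) gives

$$
\|G\|\le\frac{\sqrt p}{\mu},\qquad\|U\|\le\|\hat\beta_{\rm OLS}-\beta^\star\|+\frac{\sqrt p\,(\lambda+\delta)}{n\mu}.
$$

We have $1/\mu\le\operatorname{tr}\hat\Sigma^{-1}$. Each diagonal entry of $\hat\Sigma^{-1}$ has the law of $n/\chi^2_{n-p+1}$, whose second moment is $n^2/((n-p-1)(n-p-3))=O(1)$. Thus $G$ and $U$ are bounded in $L^2$, so $\mathbb E[G]$ and $\mathbb E[GU^\top]$ are bounded. By (3), $\sigma^2(h_n)=O(n^{-2})$.

### D.2. Lower bound on $\gamma(h_n)$

We first find a substitute for (5). Let $\mathcal E=\{\|\hat\Sigma-\mathbf I\|_{\rm op}\le1/(3\sqrt p)\}$. By Markov's inequality,

$$
\mathbb P(\mathcal E^c)\le9p\,\mathbb E\|\hat\Sigma-\mathbf I\|_F^2=9p^2(p+1)/n .
$$

We claim that on $\mathcal E$,

$$
Q_\lambda\ge\lambda+2\delta\ \Longrightarrow\ G_j\ge\tfrac12,\qquad\qquad Q_\lambda\le\lambda\ \Longrightarrow\ G_j\le0. \tag{10}
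$$

On $\mathcal E$ we have $\mu\ge\frac23$, so both $G$ and $\tilde G=\frac n\delta(\tilde b_\lambda-\tilde b_{\lambda+\delta})$ have norm at most $\frac32\sqrt p$. Since $\tilde G_j=0$, it follows that

$$
|(\hat\Sigma G)_j-G_j|\le\tfrac12,\qquad|Q_{\lambda+\delta}-Q_\lambda|=\delta\,|(\hat\Sigma\tilde G)_j|\le\tfrac\delta2 .
$$

Also, (9) gives $\delta(\hat\Sigma G)_j=(\lambda+\delta)s_{\lambda+\delta,j}-\lambda s_{\lambda,j}$. Now apply Lemma D.1(b).

- If $Q_\lambda\ge\lambda+2\delta$, then $b_{\lambda+\delta,j}>0$. Hence $(\hat\Sigma G)_j\ge1$ and $G_j\ge\frac12$.
- If $Q_\lambda\le\lambda$, then $b_{\lambda,j}\le0$ and $b_{\lambda+\delta,j}\le0$. When $b_{\lambda+\delta,j}=0$, the definition of $G$ gives $G_j\le0$. Otherwise $(\hat\Sigma G)_j\le-1$, so $G_j\le-\frac12$.

This proves (10). We now repeat the two steps of Appendix C with $X_{1j}$ in place of $\varepsilon_1$.

**Step 1.** Let $w=\mathbf Y-\mathbf X\tilde b_\lambda$, so that $Q_\lambda=S+w_1X_{1j}$ with $S=\sum_{i=2}^nw_iX_{ij}$. Define $\mathcal A$ by (6). Because $\beta^\star_j=0$, the vector $w$ depends only on $\varepsilon$ and the columns of $\mathbf X$ other than $j$. Given $w$, therefore, $S\sim\mathcal N(0,nv)$ with $v=(\|w\|^2-w_1^2)/n$.

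Almost surely, the restricted least squares fit $\tilde b_0$ tends to $\beta^\star$ by the strong law of large numbers, and then so does $\tilde b_\lambda$ by Lemma D.1(a). Since $w=\varepsilon-\mathbf X(\tilde b_\lambda-\beta^\star)$, we get $w_1\to\varepsilon_1$ and $\|w-\varepsilon\|^2/n\to0$, and hence $v\to\tau^2$. So (7) holds with $\mathbb P(\varepsilon_1>1)$ in place of $\mathbb P(X_{1j}>1)$, and $\mathbb P(\mathcal A)=\Omega(n^{-1/2})$.

**Step 2.** Condition on $\mathbf Z'$, $\varepsilon_1$, and $(X_{1k})_{k\ne j}$. This fixes $w$, $S$, and $G_j'$, while $X_{1j}$ remains standard normal. The event

$$
\mathcal H=\{G_j'\le\tfrac14,\ X_{1j}\ge2\delta\}\cup\{G_j'>\tfrac14,\ X_{1j}\le-2\delta\}
$$

has conditional probability $\Phi(-2\delta)$. By (10), $|G_j-G_j'|\ge\frac14$ on $\mathcal A\cap\mathcal H\cap\mathcal E$. Therefore

$$
\mathbb E\big[(G_j-G_j')^2\big]\ \ge\ \tfrac1{16}\big(\Phi(-2\delta)\,\mathbb P(\mathcal A)-\mathbb P(\mathcal E^c)\big)=\Omega(n^{-1/2}).
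$$

By (4), $\gamma(h_n)=\Omega(n^{-5/2})$. Together with Appendix D.1, this gives $r(h_n)=\Omega(\sqrt n)$. ∎
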